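# Classification with Short Portfolios through Self-Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Zhang, Cheng, and Conitzer (2021), agents pay for as many tests as they like, and a principal accepts or rejects them according to the outcomes they submit. With one good and one bad type of agent, a single submitted outcome is enough to make exactly the good agents take tests. We ask how many outcomes the principal has to read when there are $g$ good types and $b$ bad types, and outcomes carry continuous noise.

For perfect accuracy, two outcomes always suffice, whatever the types and the cost per test. For efficiency the answer is very different. To keep the good agents' expenses within a factor $1+\varepsilon$ of the optimum, $\Theta(b\log(2g)/\varepsilon)$ outcomes are sufficient, and necessary in the worst case, unless $g=b=1$. We obtain the sharp leading constant as $g$ grows. With a single bad type the tradeoff is exact: reading only $r$ outcomes multiplies expenses by $g^{1/r}$ in the worst case.

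## 1 Introduction

Applicants usually produce more work than anyone reads. A hiring committee asks for three representative papers, and an art school caps the size of a portfolio. These rules do not restrict how often an applicant (an *agent*) may try. They restrict how many of the results the evaluator (the *principal*) will examine.

Zhang, Cheng, and Conitzer (2021) showed that costly optional tests can classify agents without error. The principal announces which sets of outcomes she accepts, and arranges that collecting such a set is worthwhile for a good agent and not for a bad one. Their population has two types, and the policies in their Theorems 1, 3, and 4 ask for just one outcome.

Actual applicants can be qualified in many ways, and unqualified in many ways. One outcome may then be useless, for instance when a well-rounded applicant must be told apart from two kinds of narrow specialists. So we first ask:

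> *How long must a portfolio be for self-selection to classify many types correctly?*

A correct policy can still be wasteful. Good agents may have to spend nearly the whole value of acceptance on tests, even when another policy would let them spend very little. So we also ask:

> *How much more do good agents pay when the principal reads less?*

**Our results.** Call the largest number of outcomes that a policy asks for its *width*. We begin with the case where the principal sets the cost per test. We determine the least expense that policies of unlimited width impose on good agents, and then the width needed to come within a factor $\alpha>1$ of it.

With one bad type, the worst-case loss from width $r$ is exactly $g^{1/r}$ (Theorem 1). With $b\ge2$ bad types, the required width lies between
$$b\cdot\frac{\ln((g+1)/2)}{\ln\alpha}\qquad\text{and}\qquad b\cdot\Big(\frac{\ln g+4}{\ln\alpha}+4\Big),$$
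and it is also at least $b$ and at least $b/(4\ln\alpha)$ (Theorem 2). The two sides of the population thus play different roles: portfolios must grow linearly in the number of ways to be bad, and only logarithmically in the number of ways to be good. For $\alpha=1+\varepsilon$ the dependence on $\varepsilon$ is $1/\varepsilon$, although concentration of sample counts would suggest $1/\varepsilon^2$.

We then turn to accuracy when the cost per test is fixed externally. Up to shifting and scaling, a policy of width two can make the expected number of tests equal *any polynomial* in the agent's distribution (Theorem 3). Consequently width two classifies every finite population perfectly. For types with a common support, the maximum number of tests in our construction is optimal among policies of width two, except for a discrete set of costs where it may be off by one (Proposition 2).

**Related work.** The model and the agents' best response are due to Zhang, Cheng, and Conitzer (2021). Their Theorem 3 is the closest earlier result we know. It gives the optimal expense for two types and width one, which is the case $g=b=r=1$ of our problem. In earlier work, Zhang, Cheng, and Conitzer (2019) let an agent submit a few out of an exogenous number of samples. Limits on the evidence that a receiver examines also appear in Fishman and Hagerty (1990), Glazer and Rubinstein (2004), and Wang (2026). In those models the sender does not buy evidence, so there is no tradeoff between his expenses and the receiver's reading.

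Screening through costs goes back to Spence (1973). Felgenhauer and Schulte (2014) study costly private experiments with selective disclosure. Horowitz et al. (2024) learn classifiers under self-selection, and Shi, Wainwright, and Bates (2025) design menus of tests for heterogeneous agents. We are not aware of earlier bounds on width for more than two types.

Technically, a policy of width $r$ is a monotone property whose minimal sets have size at most $r$. Such properties have coarse thresholds: Friedgut, Kahn, and Shikhelman (2013), crediting Riordan, show that their $p$-biased measure divided by $p^r$ is nonincreasing. Our inequality (2) is a version of this fact for several blocks of outcomes. Our Lemma 3 is a Poisson form of the sensitivity bounds of Traxler (2009) and Scheder and Tan (2013). As in the latter paper, its proof uses the idea of Paturi, Pudlák, and Zane (1997). Section 5 uses threshold degree (Minsky and Papert 1969), the standard fact that random signs with a prescribed product look independent on every proper subset, and a theorem of Zykov (1949).

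## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$ and $(N)_h=N(N-1)\cdots(N-h+1)$.

**Types and outcomes.** We use the continuous model of Zhang, Cheng, and Conitzer (2021, Section 5). An *outcome* is a pair $(o,z)$ of a score $o\in[k]$ and noise $z\in[0,1]$. A *type* is a distribution $D$ on $[k]$. Each test gives an agent of type $D$ a fresh outcome, with $o\sim D$ and $z$ independent and uniform. The noise says nothing about the type. Our constructions use it, and our lower bounds hold whether or not a policy uses it.

A *population* consists of good types $G_1,\dots,G_g$ and bad types $B_1,\dots,B_b$. A list may contain repetitions, but no type is both good and bad.

**Policies and width.** A policy $\mathcal P$ is a measurable collection of nonempty finite multisets of outcomes, called *certificates*. It accepts any multiset that contains a certificate. Its *width* is the supremum of the sizes of its certificates. Let $T(\mathcal P,D)$ be the number of tests until an agent of type $D$ is accepted.

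**How agents respond.** Acceptance is worth $1$, and a test costs $c$. Agents know their types, maximize expected utility, and break ties by leaving.

**Lemma 1** (Zhang, Cheng, and Conitzer 2021, Lemma 2). *An agent of type $D$ tests until he is accepted if $c\,\mathbb E[T(\mathcal P,D)]<1$. Otherwise he takes no test.*

The pair $(\mathcal P,c)$ is *perfectly accurate* if this inequality holds for all good types and for no bad type.

**Cost efficiency.** When the principal chooses $c$, the lowest fee that deters all bad types is $1/\min_j\mathbb E[T(\mathcal P,B_j)]$. We therefore define
$$\operatorname{cost}(\mathcal P)=\frac{\max_i\mathbb E[T(\mathcal P,G_i)]}{\min_j\mathbb E[T(\mathcal P,B_j)]},$$
with value $\infty$ if the numerator is infinite. Some fee makes $\mathcal P$ perfectly accurate iff $\operatorname{cost}(\mathcal P)<1$. In that case, $\operatorname{cost}(\mathcal P)$ is the infimum over such fees of the largest expected payment of a good type. Let $\operatorname{cost}_r$ be the infimum of $\operatorname{cost}(\mathcal P)$ over policies of width at most $r$.

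## 3 Agents' Waiting Times: The Effect of Width

It helps to let outcomes arrive in continuous time. Fix a policy and a nonzero finite measure $\lambda$ on $[k]$, of total mass $|\lambda|$. Let outcomes with score $o$ arrive as a Poisson process of rate $\lambda(o)$, independently across scores. Write $\tau(\lambda)$ for the time of acceptance and $S_\lambda(t)=\Pr[\tau(\lambda)>t]$. We record three standard facts. All proofs are in the appendix.

**Lemma 2.** *For every policy:*

*(a) $\mathbb E[\tau(\lambda)]=\mathbb E[T(\mathcal P,\lambda/|\lambda|)]/|\lambda|$.*

*(b) If $\lambda\ge\lambda_1+\dots+\lambda_n$, then $S_\lambda(t)\le\prod_iS_{\lambda_i}(t)$.*

*(c) $S_\lambda(s+t)\le S_\lambda(s)S_\lambda(t)$. Hence $\mathbb E[\tau(\lambda)]\le t/(1-S_\lambda(t))$ for $t>0$.*

A narrow policy cannot make the waiting time very predictable.

**Lemma 3.** *If the policy has width at most $r$, then $S_\lambda(vt)\ge S_\lambda(t)^{v^r}$ for all $v\ge1$ and $t\ge0$.*

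Equality holds for the Weibull law $S(t)=e^{-t^r}$, whose relative fluctuations are of order $1/r$. The familiar rule "submit $r$ passing scores" has larger fluctuations, of order $1/\sqrt r$. To approach the Weibull law, our policies let the agent collect many outcomes and accept only rare combinations of them.

## 4 The Flexible-Cost Case

### 4.1 The Benchmark of Unlimited Width

Define
$$\rho=\max_{i,j}\ \min_{o:\,G_i(o)>0}\frac{B_j(o)}{G_i(o)}<1.$$
The inner minimum is the best expense for the pair $(G_i,B_j)$ at width one (Zhang, Cheng, and Conitzer 2021, Theorem 3). No policy beats the hardest pair.

**Proposition 1.** *Every policy has $\operatorname{cost}(\mathcal P)\ge\rho$.*

Theorems 1 and 2 show that $\operatorname{cost}_r\to\rho$ as $r\to\infty$. So with unlimited reading, a population is exactly as expensive as its hardest pair. Our question is how much reading this takes.

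**Definition 1** (Required Width). For $\alpha>1$, let $W(g,b,\alpha)$ be the least $r\ge1$ such that $\operatorname{cost}_r\le\alpha\rho$ for every population with $g$ good and $b$ bad types, over any number of scores.

### 4.2 Policies Built from Rare Witnesses

Both upper bounds come from one construction. For each pair $(i,j)$, fix a score $o_{ij}$ with $G_i(o_{ij})>0$ and $B_j(o_{ij})\le\rho\,G_i(o_{ij})$. A small fraction of the sets of outcomes with this score, selected by their noise, are declared *witnesses against* $B_j$. A certificate consists of one witness against each bad type. Parameters $a_1,\dots,a_r\ge0$ control how common the witnesses of each size are.

For $u\ge0$, let $\ell_1(u),\dots,\ell_b(u)$ be independent variables in $[r]\cup\{\infty\}$ with
$$\Pr[\ell_j(u)>h]=\exp\Big(-\sum_{l=1}^h a_lu^l\Big)\qquad(0\le h\le r).$$
Think of $\ell_j(u)$ as the size of the shortest witness against $B_j$ that a good agent holds at time $u$. Put
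$$x=\int_0^\infty\Pr\Big[\sum_j\ell_j(u)>r\Big]du,\qquad y=\int_0^\infty\exp\Big(-g\sum_{h=1}^ra_hu^h\Big)du.$$

**Lemma 4.** *Suppose $x<\infty$. Let $n\ge1$ be an integer, $L=n\sum_{i,j}1/G_i(o_{ij})$, and $x'=x+r/n$. There are policies $\mathcal P_1,\mathcal P_2,\dots$ of width at most $r$ such that, for all $i$ and $j$,*
$$\limsup_{M\to\infty}\mathbb E[T(\mathcal P_M,G_i)]\le L\big(x'+\sqrt{bx'/n}\big),\qquad\liminf_{M\to\infty}\mathbb E[T(\mathcal P_M,B_j)]\ge Ly/\rho.$$
*If $\rho=0$, then almost surely no $\mathcal P_M$ ever accepts a bad agent.*

### 4.3 The Exact Tradeoff for One Bad Type

**Theorem 1.** *If $b=1$, then $\operatorname{cost}_r\le g^{1/r}\rho$ for every $r$. For every $g$, there is a population with $\rho>0$ where equality holds for all $r$. Hence*
$$W(g,1,\alpha)=\max\{1,\lceil\ln g/\ln\alpha\rceil\}.$$

In the extremal population, the good types are specialists in $g$ different areas, and the bad type spreads his work evenly over all of them. He needs to be lucky in only one area, and Lemma 3 says that a narrow policy leaves room for luck.

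### 4.4 Tight Bounds for Many Bad Types

**Theorem 2.** *For all $g\ge1$, $b\ge2$, and $\alpha>1$,*
$$b\cdot\max\Big\{1,\ \frac{\ln((g+1)/2)}{\ln\alpha},\ \frac1{4\ln\alpha}\Big\}\ \le\ W(g,b,\alpha)\ \le\ b\cdot\Big(\frac{\ln g+4}{\ln\alpha}+4\Big).$$
*In the policy giving the upper bound, good agents take $O(r^2gb/p_{\min})$ tests in expectation. Here $r$ is the stated upper bound, and $p_{\min}$ is the least positive probability that a good type gives to a score.*

Together, the two theorems give
$$W(g,b,1+\varepsilon)=\Theta\big(b\log(2g)/\varepsilon\big)\qquad\text{for }0<\varepsilon\le1,\ (g,b)\ne(1,1).$$
They also give $W(g,b,1+\varepsilon)=(1+o(1))\,b\ln g/\ln(1+\varepsilon)$ as $g\to\infty$, uniformly in $b$ and $0<\varepsilon\le1$. The bounds on width do not depend on the number of scores or on the distances between types.

A good agent must refute all $b$ bad types, so a union bound would put an extra $\ln b$ beside $\ln g$. We avoid this by capping only the total size of the portfolio. An agent who is unlucky against one bad type uses a longer witness there, and makes up for it with shorter witnesses elsewhere.

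For the lower bound, each bad type is weak in one part of the score space and strong in all the others. Some part receives at most $r/b$ places in an average portfolio, and the corresponding bad type needs luck only in those places.

## 5 The Fixed-Cost Case

We now fix $0<c<1$ and ask only for perfect accuracy.

### 5.1 Two Outcomes Suffice for Accurate Classification

**Example 1.** Let $G=(0.5,0.5)$, $B_1=(0.6,0.4)$, and $B_2=(0.4,0.6)$. Under a policy of width one, the good type's chance of passing a test is the average of the two bad types' chances. Some bad type is therefore accepted at least as quickly, and perfect accuracy is impossible.

One might expect richer populations to defeat width two as well, since the probability that a pair of outcomes is accepted is only quadratic in the type. However, the waiting time depends on how the acceptable pairs overlap, and these overlaps can encode polynomials of any degree.

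Let $\beta_m=\sum_{t=0}^m(m)_t/m^t$. This is the expected number of uniform draws from $[m]$ until the first repetition. It increases with $m$, with $\beta_1=2$ and $\beta_m\sim\sqrt{\pi m/2}$.

**Theorem 3.** *Let $m\ge1$ satisfy $\beta_m>1/c$, and let $p$ be a real polynomial of degree at most $m$ in $D(1),\dots,D(k)$. There are a policy $\mathcal P$ of width two and a constant $\gamma>0$ such that, for every type $D$,*
$$T(\mathcal P,D)\le m+1\qquad\text{and}\qquad\mathbb E[T(\mathcal P,D)]=1/c-\gamma\,p(D).$$
*In particular, the types that take tests are exactly those with $p(D)>0$.*

**Definition 2** (Threshold Degree). The *threshold degree* $d$ of a population is the least degree of a polynomial that is positive on all good types and negative on all bad types.

We have $1\le d\le2\min\{g,b\}$: for small $\delta>0$, use $\delta-\prod_i\|D-G_i\|_2^2$ or $\prod_j\|D-B_j\|_2^2-\delta$. Let $m(c)$ be the least $m$ with $\beta_m>1/c$. Theorem 3 immediately gives the following.

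**Corollary 1.** *For every population and every $0<c<1$, some policy of width two is perfectly accurate and accepts every good agent within $\max\{d,m(c)\}+1$ tests.*

### 5.2 The Number of Tests Is Optimal

**Proposition 2.** *Suppose all types have the same support, $(\mathcal P,c)$ is perfectly accurate, and good agents are almost surely accepted within $m+1$ tests. Then $m\ge d$. If $\mathcal P$ has width at most two, then also $\beta_m\ge1/c$.*

For such populations, Corollary 1 is thus optimal at width two unless $1/c$ equals some $\beta_m$, and then it is within one test of optimal. If $c>1/2$, or if the principal may choose $c$, it uses $d+1$ tests, which no policy of any width improves. For example, three tests and two submitted outcomes separate one good type from any finite list of bad ones.

For small $c$, the restriction to width two does matter. With two types of common support, the optimal maximum number of tests rises from $\lfloor1/c\rfloor+1$ (Zhang, Cheng, and Conitzer 2021, Theorem 5 and Proposition 1) to $(2/\pi+o(1))/c^2$.

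## 6 Conclusion and Future Research

Once the principal reads two outcomes, reading more is not needed for accuracy. Its benefit is to lower what good agents spend, and we have determined the worst-case rate at which it does so.

For $b\ge2$, the lower-order terms in Theorem 2 remain open, as does the corresponding tradeoff when the fee is fixed. Our constructions also rely on fine noise. Without noise there are only finitely many policies of a given width on a given set of scores, so Corollary 1 cannot hold as stated. It would be useful to know how many bits of noise are enough.

## Ethics Statement

Our results show how a cap on submitted work can shift expenses from evaluators to applicants. They assume that agents know their types and can afford the tests. Where this fails, screening through costs may exclude qualified people with few resources.

## A Omitted Proofs

Because of the noise, an agent's outcomes are almost surely distinct. We repeatedly use the fact that, given the unordered set of outcomes that arrive by a fixed time $t$, their arrival times are independent and uniform on $[0,t]$.

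**Proof of Lemma 2.** The gaps between arrivals have mean $1/|\lambda|$ and are independent of the sequence of outcomes, which gives (a). The process for $\lambda$ contains independent processes for the $\lambda_i$, and it is accepted as soon as any one of them is. This gives (b). The same argument for disjoint time intervals gives the first part of (c). Then $\mathbb E[\tau(\lambda)]\le t\sum_{n\ge0}S_\lambda(t)^n$. ∎

**Proof of Lemma 3.** Rescale time so that $|\lambda|=1$, and drop $\lambda$ from the notation. Let $X_t$ be the set of outcomes at time $t$. For an unaccepted set $A$, let $\kappa(A)$ be the probability that one fresh outcome makes it accepted. The function $S(t)=e^{-t}\sum_n\Pr[T>n]\,t^n/n!$ is positive and smooth, and $H=-\ln S$ satisfies
$$H'(t)=\mathbb E[\kappa(X_t)\mid\tau>t].$$

Consider a second process that discards every arrival that would cause acceptance. In state $A$ it jumps at total rate $1-\kappa(A)$. Take densities of paths on $[0,t]$ with respect to Lebesgue measure on jump times and the outcome distribution on added outcomes. A path ending in an unaccepted set has density $\exp(-\int_0^t(1-\kappa(X_s))\,ds)$ under the second process, and $e^{-t}$ under the original one. The second process produces no other paths, so
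$$\mathbb E\Big[\mathbf 1_{\tau>t}\exp\int_0^t\kappa(X_s)\,ds\Big]=1.$$
Conditioning on $\tau>t$ and applying Jensen's inequality gives
$$H(t)\ge\int_0^t\mathbb E[\kappa(X_s)\mid\tau>t]\,ds.$$

Now condition on an unaccepted set $X_t$. Any outcome that completes a certificate with $X_t$ does so using at most $r-1$ members of $X_t$. These all arrive by time $s\le t$ with probability at least $(s/t)^{r-1}$. Thus $\mathbb E[\kappa(X_s)\mid X_t]\ge(s/t)^{r-1}\kappa(X_t)$, and so $H(t)\ge tH'(t)/r$. Hence $H(t)/t^r$ is nonincreasing, and $H(vt)\le v^rH(t)$. ∎

**Proof of Proposition 1.** Assume $\rho>0$, and let $(i,j)$ attain the maximum that defines it. Then $B_j\ge\rho G_i$ as measures. By Lemma 2(a,b),
$$\mathbb E[T(\mathcal P,B_j)]\le\mathbb E[\tau(\rho G_i)]=\mathbb E[T(\mathcal P,G_i)]/\rho.\qquad∎$$

**Proof of Lemma 4.** Partition $[0,1]$ into intervals $I_{ij}$ of length $n/(L\,G_i(o_{ij}))$. The *pools* $Q_{ij}=\{o_{ij}\}\times I_{ij}$ are disjoint. A test lands in $Q_{ij}$ with probability $n/L$ under $G_i$, and with probability at most $\rho n/L$ under $B_j$.

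A set of $h\in[r]$ outcomes from a single pool $Q_{ij}$, with noise values $z_1,\dots,z_h$, is a witness against $B_j$ if the fractional part of $Mz_1\cdots z_h$ is less than
$$q_h=1-\exp(-a_h\,h!/n^h).$$
The certificates of $\mathcal P_M$ are the unions of one witness against each $B_j$, of total size at most $r$. If $\rho=0$, then $B_j$ almost surely never obtains a witness against itself, which proves the last claim of the lemma.

*The limit $M\to\infty$.* Condition on the number of outcomes in each pool at time $t$. Their noise values are independent and uniform on intervals. For a nonempty subset $A$ of the outcomes in a pool, let $z_A$ be the product of its noise values.

A nontrivial integer combination of the $z_A$ is a nonconstant polynomial, so it has a density. By the Riemann–Lebesgue lemma, every nontrivial Fourier coefficient of the law of $(Mz_A\bmod1)_A$ tends to zero. These variables therefore converge in distribution to independent uniform variables.

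Averaging over the pool counts, the probability of acceptance by time $t$ converges to that in an *ideal model*, in which each $h$-subset of a pool is a witness independently with probability $q_h$. In that model, $N$ outcomes in a pool contain no witness of size $h$ with probability $\exp(-a_h(N)_h/n^h)$. Write $\tau^*$ for the ideal acceptance time.

*Bad types.* Under $B_j$, the number $N_i$ of outcomes in $Q_{ij}$ at time $Lu$ is Poisson with mean at most $\rho nu$. So $\mathbb E[(N_i)_h]\le(\rho nu)^h$. Acceptance requires a witness against $B_j$, so by Jensen's inequality,
$$\Pr[\tau^*>Lu]\ge\mathbb E\exp\Big(-\sum_{i,h}a_h\frac{(N_i)_h}{n^h}\Big)\ge\exp\Big(-g\sum_ha_h(\rho u)^h\Big).$$
Thus $\mathbb E[\tau^*]\ge Ly/\rho$. Fatou's lemma and Lemma 2(a) give the claimed bound.

*Good types.* Under $G_i$, let $\nu$ be the least $N$ such that the first $N$ outcomes from each of $Q_{i1},\dots,Q_{ib}$ together contain a certificate. In the ideal model, $\nu$ is independent of the arrival times in these pools.

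For $N=\lfloor nu\rfloor+r$ and $h\le r$ we have $(N)_h\ge(nu)^h$. So the sizes of the shortest witnesses in the $b$ pools, which are independent, are stochastically at most the $\ell_j(u)$. Hence $\Pr[\nu>nu+r]\le\Pr[\sum_j\ell_j(u)>r]$, and $\mathbb E[\nu]\le r+nx=nx'$.

The time of the $N$th arrival in a pool has mean $NL/n$ and variance $N(L/n)^2$. The maximum of $b$ such times has mean at most $(L/n)(N+\sqrt{bN})$. By concavity,
$$\mathbb E[\tau^*]\le L\big(x'+\sqrt{bx'/n}\big).$$
Finally, choose $t_0$ with $\Pr[\tau^*>t_0]<1/2$. For large $M$, Lemma 2(c) bounds the survival function under $\mathcal P_M$ by $2^{-\lfloor t/t_0\rfloor}$. Dominated convergence gives $\mathbb E[T(\mathcal P_M,G_i)]\to\mathbb E[\tau^*]$. ∎

**Proof of Theorem 1.** Apply Lemma 4 with $a_r=1$ and all other $a_h=0$. Then $x=\int_0^\infty e^{-u^r}du$ and $y=g^{-1/r}x$. Letting $M\to\infty$ and then $n\to\infty$ gives $\operatorname{cost}_r\le g^{1/r}\rho$.

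For $g=1$, equality follows from Proposition 1. For $g\ge2$, let $G_i$ be the point mass on score $i$, and let $B_1$ be uniform on $[g]$. Then $\rho=1/g$ and $gB_1=\sum_iG_i$. For any policy of width at most $r$, Lemma 2(a,b), the AM–GM inequality, and Lemma 3 give
$$\mathbb E[T(\mathcal P,B_1)]\le g\int_0^\infty\prod_iS_{G_i}(t)\,dt\le\sum_i\int_0^\infty S_{G_i}(t)^g\,dt\le\sum_i\int_0^\infty S_{G_i}(g^{1/r}t)\,dt.$$
The last expression is at most $g^{1-1/r}\max_i\mathbb E[T(\mathcal P,G_i)]$. Therefore $\operatorname{cost}(\mathcal P)\ge g^{1/r}\rho$. ∎

**Proof of Theorem 2, upper bound.** Set
$$m=\Big\lceil\frac{\ln(5g)}{\ln\alpha}\Big\rceil,\qquad a=1-(2g)^{-1/m},\qquad r=bm+\lceil b/a\rceil.$$
Since $1/(1-e^{-v})\le1+1/v$ for $v>0$, we have $1/a\le1+m/\ln(2g)$. Therefore
$$\frac rb\le\Big(\frac{\ln(5g)}{\ln\alpha}+1\Big)\Big(1+\frac1{\ln(2g)}\Big)+\frac32\le\frac{\ln g+4}{\ln\alpha}+4.$$
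The last step uses $\ln(5g)/\ln(2g)\le\ln5/\ln2$, together with $\ln5+\ln5/\ln2<4$ and $5/2+1/\ln2<4$.

Apply Lemma 4 with $a_h=a$ for $m\le h\le r$, and $a_h=0$ for $h<m$.

*Bounding $x$.* Let $E_1,\dots,E_b$ be independent exponential variables of mean one, with average $\bar E$. For $u\ge1$ and $m\le h\le r$,
$$\Pr[\ell_j(u)>h]\le\exp\big(-au^m(h-m+1)\big).$$
So $\min\{\ell_j(u),r+1\}$ is stochastically at most $m+\lfloor E_j/(au^m)\rfloor$. Since $r-bm\ge b/a$, it follows that $\Pr[\sum_j\ell_j(u)>r]\le\Pr[\bar E>u^m]$. By concavity of $v^{1/m}$ and convexity of $\max\{1,v\}$,
$$x\le\mathbb E\big[\max\{1,\bar E\}^{1/m}\big]\le\big(\mathbb E\max\{1,E_1\}\big)^{1/m}=(1+1/e)^{1/m}.$$

*Bounding $y$.* For $u\le1-a=(2g)^{-1/m}$, we have $\sum_ha_hu^h\le au^m/(1-u)\le u^m$. Restricting the integral to this range and using Jensen's inequality,
$$y\ge(2g)^{-1/m}\int_0^1e^{-v^m/2}dv\ge(2g)^{-1/m}e^{-1/(2m+2)}\ge(3.3g)^{-1/m}.$$

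*The cost.* Take $n=400r^2$. Since $r\ge bm$,
$$x'+\sqrt{bx'/n}\le(1+1/e)^{1/m}\Big(1+\frac1{400m}\Big)\Big(1+\frac1{20m}\Big)\le1.45^{1/m}.$$
As $1.45\cdot3.3<5$, for large $M$ we get $\operatorname{cost}(\mathcal P_M)\le(5g)^{1/m}\rho\le\alpha\rho$. Each good type takes at most $2L\le800r^2gb/p_{\min}$ tests in expectation. ∎

**Proof of Theorem 2, lower bound.** Let the scores form a grid $[g]\times[b]$, and let $G_i$ be uniform on row $i$. Fix $K>1$. Let $\lambda_j$ give mass $1/b$ to each score in column $j$, and mass $K/b$ to every other score. All the $\lambda_j$ have the same total mass $\Lambda$. Put $B_j=\lambda_j/\Lambda$, so that $\rho=1/\Lambda$.

Fix a policy of width at most $r$ and finite cost. Choose $i\in[g]$ uniformly and run the Poisson process for $G_i$. Let $\tau$ be its acceptance time, with distribution function $F$. Let $\sigma_j\le\tau$ be the acceptance time when all arrival times outside column $j$ are divided by $K$, and let $F_j$ be its distribution function.

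Given $i$, this accelerated process has intensity $\lambda_j$ restricted to row $i$. Lemma 2(a,b) and the AM–GM inequality give $\mathbb E[T(\mathcal P,B_j)]\le\Lambda\int_0^\infty(1-F_j(s))^g\,ds$. Hence
$$\frac{\operatorname{cost}(\mathcal P)}\rho\ge\frac{\mathbb E[\tau]}\mu,\qquad\text{where }\mu=\min_j\int_0^\infty(1-F_j(s))^g\,ds.\tag{1}$$

We bound this ratio in three ways, uniformly over policies, and then let $K\to\infty$ with $r=W(g,b,\alpha)$. Parts 1 and 2 use the grid with one row, where $\mu=\min_j\mathbb E[\sigma_j]$. They apply to every $g$ because the good type may be repeated.

*Part 1: $r\ge b$.* Suppose $r<b$, so that every certificate misses a column. Put $t=2\mathbb E[\tau]$, so that $F(t)\ge1/2$. For some $j$, a certificate that misses column $j$ is present at time $t$ with probability at least $1/(2b)$. Then $F_j(t/K)\ge1/(2b)$, and Lemma 2(c) gives $\mu\le4b\,\mathbb E[\tau]/K$. The ratio in (1) is at least $K/(4b)$, which exceeds $\alpha$ for large $K$. So $r\ge b$.

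*Part 2: $\ln\alpha\ge b/(4r)$.* Condition on $\tau$, on the last outcome, and on the unordered set of earlier outcomes. Whether acceptance first occurs at a given test does not depend on the order of the earlier outcomes. So their arrival times are conditionally independent and uniform on $[0,\tau]$.

Choose a certificate as a function of the conditioning data. Let $n_j$ be its number of outcomes in column $j$, and let $J$ be the column of the last outcome. For $j\ne J$, the time by which its members in column $j$ have all arrived has conditional mean $\tau n_j/(n_j+1)$. Its other members arrive by time $\tau/K$ in the accelerated process. Using $\sigma_J\le\tau$, the conditional mean of $\sum_j\sigma_j$ is at most
$$\tau\Big(b+\frac bK-\sum_{j\ne J}\frac1{n_j+1}\Big).$$
Since $\sum_{j\ne J}n_j\le r-1$, the Cauchy–Schwarz inequality and $r\ge b\ge2$ give
$$\sum_{j\ne J}\frac1{n_j+1}\ge\frac{(b-1)^2}{r+b-2}\ge\frac{b(b-1)}{2r}\ge\frac{b^2}{4r}.$$
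Thus $\mu\le(1+1/K-b/(4r))\,\mathbb E[\tau]$. Letting $K\to\infty$ gives $\alpha\ge(1-b/(4r))^{-1}\ge e^{b/(4r)}$.

*Part 3: $\ln\alpha\ge(b/r)\ln((g+1)/2)$.* Use the grid with $g$ rows, and put $\theta=b/r\le1$. Since $\tau$ is a mixture of gamma variables, $F$ is continuous and strictly increasing. Let $t(q)$ be its inverse, with $t(0)=0$.

Fix $0<q<1$ and write $t=t(q)$. On the event $\tau\le t$, choose a certificate as a function of the unordered set of outcomes at time $t$. Let $n_j$ count its members in column $j$. For some $j$, which may depend on $q$, we have $\mathbb E[n_j\mid\tau\le t]\le1/\theta$. For $t/K\le s\le t$, the accelerated process holds this certificate at time $s$ if those $n_j$ members have arrived. By Jensen's inequality,
$$F_j(s)\ge q\,\mathbb E\big[(s/t)^{n_j}\mid\tau\le t\big]\ge q\,(s/t)^{1/\theta}.\tag{2}$$

Also $F_j(s)\ge F(s)$ for all $s$. So outside $[0,t/K]$, the function $F_j$ is at least the distribution function whose $p$-quantile is $t(q)(p/q)^\theta$ for $p\le q$ and $t(p)$ for $p>q$.

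Let $f(p)=g(1-p)^{g-1}$ and $\psi(q)=\int_0^qp^\theta f(p)\,dp$. The expected minimum of $g$ independent copies of a nonnegative variable is the integral of its quantile function against $f$. Therefore
$$\mu\le\frac{t(q)}K+t(q)\,q^{-\theta}\psi(q)+\int_q^1t(p)f(p)\,dp.\tag{3}$$
Because $F_j\ge F$, this also holds at $q=0$, with the first two terms read as zero.

We now average (3) over $q$, choosing the weights so that all quantiles of $\tau$ count equally. Define
$$V(q)=\frac{\psi(1)\,q^{1+\theta}}{\psi(q)}=\frac{\psi(1)}{\int_0^1v^\theta f(qv)\,dv}.$$
The last denominator is a positive, nonincreasing polynomial in $q\in[0,1]$. So $V$ is smooth and nondecreasing, with $V(1)=1$. It is the distribution function of a probability measure with an atom at $0$ and density $V'$ elsewhere. Integrating (3) against this measure gives
$$\mu\le\int_0^1t(p)\Big[\frac{V'(p)}K+V'(p)\,p^{-\theta}\psi(p)+V(p)f(p)\Big]dp.$$
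The last two terms in the bracket sum to $p^{-\theta}(V\psi)'(p)=(1+\theta)\psi(1)$. Since $\int_0^1t(p)\,dp=\mathbb E[\tau]$,
$$\mu\le\Big((1+\theta)\psi(1)+\frac{\max V'}K\Big)\mathbb E[\tau],$$
where $\max V'$ depends only on $g$ and $\theta$. The beta integral gives $\psi(1)=\prod_{i=1}^g(1+\theta/i)^{-1}$. Letting $K\to\infty$ and using $\theta\le1$,
$$\alpha\ge\prod_{i=2}^g\Big(1+\frac\theta i\Big)\ge\prod_{i=2}^g\Big(1+\frac1i\Big)^\theta=\Big(\frac{g+1}2\Big)^{b/r}.\qquad∎$$

**Proof of Theorem 3.** Multiplying terms by powers of $\sum_oD(o)=1$, write
$$p(D)=\sum_{w\in[k]^m}p_w\prod_{u=1}^mD(w_u).$$
Let $\eta>0$ and $\zeta\in(0,1)$ be parameters, and put $\eta_w=\eta|p_w|^{1/m}$. We define disjoint *classes* of outcomes, arranged in *groups* of $m$ classes each. Every class uses its own interval of noise values.

- There is one neutral group. Each of its classes consists of all outcomes whose noise lies in an interval of length $\zeta/m$.
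- There is a group for every $w$ with $p_w\ne0$ and every $s\in\{-1,1\}^m$ with $\prod_us_u=-\operatorname{sign}(p_w)$. Its $u$th class uses an interval of length $2\eta_w$. It contains $(o,z)$ iff $z$ lies in the initial part of that interval of length $\eta_w(1+s_u\mathbf 1_{o=w_u})$. Under type $D$, this class has probability $\eta_w(1+s_uD(w_u))$.

The certificates are the single outcomes that lie in no class, the pairs from the same class, and the pairs from different groups. A nonempty set is unaccepted exactly when its members lie in distinct classes of one group. So $T(\mathcal P,D)\le m+1$, and for $1\le t\le m$,
$$\Pr[T(\mathcal P,D)>t]=t!\sum_{\text{groups}}\ \sum_{U\subseteq[m],\,|U|=t}\ \prod_{u\in U}\Pr_D[\text{class }u\text{ of the group}].$$

Fix $w$. The product of any nonempty proper subset of the signs sums to zero over the $2^{m-1}$ permitted vectors $s$. Hence
$$\sum_s\prod_{u\in U}\big(1+s_uD(w_u)\big)=2^{m-1}\Big(1-\mathbf 1_{U=[m]}\operatorname{sign}(p_w)\prod_{u=1}^mD(w_u)\Big).$$
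Summing over $t$ gives
$$\mathbb E[T(\mathcal P,D)]=\sum_{t=0}^m(m)_t\Big(\frac\zeta m\Big)^t+2^{m-1}\sum_{t=1}^m(m)_t\sum_w\eta_w^t-m!\,2^{m-1}\eta^m\,p(D).$$

The first sum increases continuously from $1$ to $\beta_m$ as $\zeta$ goes from $0$ to $1$. It therefore equals $1/c$ at some $\zeta_0\in(0,1)$. For small $\eta$, we can choose $\zeta\in(0,\zeta_0]$ so that the first two sums add up to $1/c$. The noise intervals then have total length at most $\zeta_0+O(\eta)\le1$, so they fit in $[0,1]$. This proves the formula with $\gamma=m!\,2^{m-1}\eta^m$. Lemma 1 gives the last claim. ∎

**Proof of Proposition 2.** Types with the same support have the same null events on any fixed number of tests. So every type in the population is almost surely accepted within $m+1$ tests, and satisfies
$$\mathbb E[T(\mathcal P,D)]=\sum_{t=0}^m\Pr[T(\mathcal P,D)>t].$$
The right side is a polynomial in $D$ of degree at most $m$. By Lemma 1, it is below $1/c$ on good types and at least $1/c$ on bad types. Subtracting it from a constant slightly below $1/c$ shows that $m\ge d\ge1$.

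Now suppose the width is at most two. Draw $N$ outcomes from a bad type $B$, and join two of them when the policy does not accept the pair. A set of at least two outcomes is unaccepted iff it is a clique. So the graph almost surely has no clique of size $m+1$.

Zykov's theorem implies that an $N$-vertex graph with no clique of size $m+1$ has at most $\binom mt(N/m)^t$ cliques of size $t$, for $2\le t\le m$. Taking expectations,
$$\binom Nt\Pr[T(\mathcal P,B)>t]\le\binom mt\Big(\frac Nm\Big)^t.$$
Letting $N\to\infty$ gives $\Pr[T(\mathcal P,B)>t]\le(m)_t/m^t$, which is trivially true for $t=0,1$ as well. Summing over $t$ gives $1/c\le\mathbb E[T(\mathcal P,B)]\le\beta_m$. ∎
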